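\documentclass{article}

\usepackage[round]{natbib}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\PIR}{PIR}

\title{Coresets for the Cayley Median:\\ Where Does Uniform Sampling Break Down?}
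\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniform sample of constant size is a coreset for the $1$-median of permutations under the Hamming, Kendall-tau and footrule metrics, because these embed isometrically into squared Euclidean distance (Carmel and Krauthgamer, 2026).
We ask what remains of this under the Cayley metric, which counts swaps and is within factor $2$ of Hamming.
For permutations of $d$ items, the sample complexity of weak coresets turns out to have two sharp thresholds.
It is constant for approximation factors above $2$, it is $\Theta(\log d)$ between $3/2$ and $2$, and it exceeds every power of $\log d$ below $3/2$.
Stable coresets pass through the same three regimes at strictly larger factors, so the two notions are separated by an unbounded ratio.
Their lower bounds hold for every construction, and carry over to strong coresets and to the double-cut-and-join distance between genomes.
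For factor $1+\epsilon$, we show that $d^{1-\Omega(\epsilon^2)}$ samples suffice, and we place the sample complexity between the capacity of locally decodable codes and that of private information retrieval.
\end{abstract}

% ==================================================================
\section{Introduction}\label{sec:intro}

The $1$-median problem asks for one point that best represents a dataset.
Given a finite set $P$ in a metric space $(\mathcal X,\dist)$, it seeks a center $c\in\mathcal X$ that minimizes $\cost(c,P):=\frac1{|P|}\sum_{x\in P}\dist(x,c)$. We write $\OPT(P)$ for the minimum.
When $\mathcal X$ is the set $S_d$ of permutations of $d$ items, this problem models rank aggregation and the reconstruction of ancestral genomes.

A coreset is a small subset $Q\subseteq P$ that can stand in for $P$, and there are three standard ways to make this precise.
A \emph{strong $\epsilon$-coreset} satisfies $\cost(c,Q)\in(1\pm\epsilon)\cost(c,P)$ for every center $c$.
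A \emph{weak coreset} with \emph{slack} $\epsilon$ and \emph{factor} $\alpha$ satisfies, for every $c$,
\begin{equation}\label{eq:weak}
 \cost(c,Q)\le(1+\epsilon)\OPT(Q)\quad\Longrightarrow\quad\cost(c,P)\le\alpha\OPT(P).
\end{equation}
Between them lies the \emph{stable coreset} of \citet{CK26a}, which satisfies, for every $c_1,c_2$,
\begin{equation}\label{eq:stable}
 \cost(c_1,Q)\le(1+\epsilon)\cost(c_2,Q)\quad\Longrightarrow\quad\cost(c_1,P)\le\alpha\cost(c_2,P).
\end{equation}
In their notation, the last two are weak and stable $(\epsilon,\alpha-1)$-coresets.

The appeal of weak and stable coresets is that a uniform sample can provide them, without a pass over the data.
\citet{CK26b} proved that $O(\epsilon^{-2})$ samples give a stable coreset with factor $1+\epsilon$ in every metric that embeds isometrically into $\ell_2$-squared.
This includes the Hamming, Kendall-tau and Spearman footrule metrics on $S_d$, with no dependence on $d$.
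They also found that stable coresets need quadratically more samples than weak ones for $1$-mean, and noted that Euclidean $1$-median shows no such gap.

Another classical metric on $S_d$ is missing from this list.
The \emph{Cayley distance} between $x$ and $c$ is the least number of swaps of two items, not necessarily adjacent, that turns one into the other \citep{Dia88}.
It equals
\begin{equation}\label{eq:cayley}
 \dist(x,c)=d-\cyc(c^{-1}x),
\end{equation}
where $\cyc$ counts cycles, including fixed points.
The same formula underlies the double-cut-and-join (DCJ) distance of comparative genomics \citep{YAF05}.
The Cayley distance lies between half the Hamming distance and the Hamming distance, so one might expect the two metrics to need similar samples.
We ask how many samples it needs to reach a given factor $\alpha$.

\subsection{Our contribution}

From now on $\dist$ is the Cayley distance, and samples are drawn uniformly with replacement.
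Table~\ref{tab:summary} summarizes our answer.
To our knowledge, the only earlier bounds for this metric are those inherited from Hamming, which cannot give a factor below $2$, and the generic bound $O(\epsilon^{-2}\log|\mathcal X|)=O(\epsilon^{-2}d\log d)$ for factor $1+\epsilon$ \citep{Ind99,CK26a}.
Our first result is that logarithmically many samples bring the factor down to $3/2$.

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $P\subseteq S_d$, $\epsilon\in(0,1/200)$ and $\delta\in(0,1)$.
With probability at least $1-\delta$, and with slack $\delta\epsilon$, a uniform sample of sufficiently large size
\begin{enumerate}[label=(\roman*),nosep]
\item $O(\epsilon^{-3}\delta^{-1})$ is a weak coreset with factor $2+O(\epsilon)$ and a stable coreset with factor $4+O(\epsilon)$;
\item $O(\epsilon^{-3}\delta^{-1}+\epsilon^{-2}\log d)$ is a weak coreset with factor $\frac32+O(\epsilon)$ and a stable coreset with factor $\frac94+O(\epsilon)$.
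\end{enumerate}
\end{theorem}

The logarithm is needed as soon as the factor drops below $2$.
This holds even for an algorithm that chooses adaptively which permutations to read and has unlimited time to process them.

\begin{theorem}[Logarithmic lower bound]\label{thm:log}
For every $\epsilon\in(0,1/4)$ there is $a>0$ such that the following hold for all large $d$ and all $s\le a\log d$.
\begin{enumerate}[label=(\roman*),nosep]
\item Every randomized algorithm that reads at most $s$ input permutations has an input $P\subseteq S_d$ on which it finds a $(2-\epsilon)$-approximate median with probability at most $1/10$.
\item Some $P\subseteq S_d$ has no stable coreset of size $s$ with slack $0$ and factor $3-\epsilon$, even if weights are allowed.
\end{enumerate}
\end{theorem}

Item (i) covers weak coresets obtained by uniform sampling, since an algorithm may return an optimal median of its sample.
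A single random input is a $2$-approximation in expectation, so reading $o(\log d)$ inputs is asymptotically no better than reading one.
Our main result is that the threshold $3/2$ is sharp too, and that below it no polylogarithmic sample is enough.

\begin{theorem}[Super-polylogarithmic lower bound]\label{thm:main}
For every $\epsilon\in(0,1/4)$ there is $a>0$ such that the following hold for all large $d$ and all
\[
 s\le\exp\Bigl(a\,\frac{(\log\log d)^2}{\log\log\log d}\Bigr).
\]
\begin{enumerate}[label=(\roman*),nosep]
\item For some $P\subseteq S_d$, a uniform sample of size $s$ is a weak coreset with slack $\epsilon$ and factor $\frac32-\epsilon$ with probability at most $1/10$.
\item Some $P\subseteq S_d$ has no stable coreset of size $s$ with slack $0$ and factor $2-\epsilon$, even if weights are allowed.
\item Every randomized algorithm that reads at most $s$ input permutations has an input $P\subseteq S_d$ on which it finds a $(\frac54-\epsilon)$-approximate median with probability at most $1/10$.
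\end{enumerate}
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Coreset type & Factor $\alpha$ & Sample size & Reference\\
\hline
weak & $\alpha>2$ & $\Theta(1)$ & Theorem~\ref{thm:upper}\\
 & $3/2<\alpha<2$ & $\Theta(\log d)$ & Theorems~\ref{thm:upper}, \ref{thm:log}\\
 & $1<\alpha<3/2$ & between $(\log d)^{\omega(1)}$ and $d^{1-\Omega(1)}$ & Theorems~\ref{thm:main}, \ref{thm:near}\\
\hline
stable & $\alpha>4$ & $\Theta(1)$ & Theorem~\ref{thm:upper}\\
 & $9/4<\alpha<3$ & $\Theta(\log d)$ & Theorems~\ref{thm:upper}, \ref{thm:log}\\
 & $1<\alpha<2$ & between $(\log d)^{\omega(1)}$ and $d^{1-\Omega(1)}$ & Theorems~\ref{thm:main}, \ref{thm:near}\\
\hline
\end{tabular}
\caption{Uniform sampling for the Cayley median in $S_d$. The factor is fixed, the slack is a sufficiently small positive constant, and the success probability is $4/5$.}
\label{tab:summary}
\end{table}

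These theorems separate weak from stable coresets for $1$-median twice.
At factor $2.5$ the sample sizes are $\Theta(1)$ and $\Theta(\log d)$, and at factor $1.75$ they are $\Theta(\log d)$ and $(\log d)^{\omega(1)}$.
A strong $\epsilon$-coreset is stable with slack $0$ and factor $\frac{1+\epsilon}{1-\epsilon}$, so item (ii) also rules out strong coresets of polylogarithmic size for every $\epsilon<1/3$.
The upper bounds and the stable lower bounds extend to DCJ (Appendix~\ref{app:dcj}).

Finally, we consider factors close to $1$.
In \emph{private information retrieval}, $q$ servers hold the same database $z\in\{0,1\}^m$, and a user must output $z_i$ with probability at least $2/3$.
The user sends one query to each server in turn, possibly depending on earlier answers, and the distribution of each query must be independent of $i$.
Let $\PIR(q,b)$ be the largest $m$ for which this is possible with queries and answers of $b$ bits.

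\begin{theorem}[Factors close to $1$]\label{thm:near}
Let $\epsilon\in(0,1/200)$.
\begin{enumerate}[label=(\roman*),nosep]
\item For every $P\subseteq S_d$, a uniform sample of sufficiently large size
\[
 \min\Bigl\{O_\epsilon\bigl(d^{1-\Omega(\epsilon^2)}\bigr),\ \poly(1/\epsilon)\cdot\PIR\bigl(O(\epsilon^{-6}),\lceil\log_2d\rceil\bigr)\Bigr\}
\]
is, with probability at least $4/5$, a stable coreset with slack $\epsilon$ and factor $1+O(\epsilon)$.
\item Let $C:\FF_2^m\to\FF_2^L$ be linear. Suppose that for every $i$ there are at least $4\epsilon L$ disjoint sets of coordinates, over each of which $C(z)$ sums to $z_i$ for all $z$.
Then for some $P\subseteq S_{4L}$, every stable coreset with slack $0$ and factor $1+\epsilon$ has more than $m/2$ points.
\end{enumerate}
\end{theorem}

Every binary linear locally decodable code with constant query complexity and noise tolerance meets the hypothesis of (ii) for a constant $\epsilon$ \citep{KT00}.
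Thus an upper bound of $d^{o(1)}$ for every fixed $\epsilon$ would prove that such codes have superpolynomial length.
A lower bound of $d^{\Omega(1)}$ for some fixed $\epsilon$ would give private information retrieval with a constant number of servers and $O(\log m)$ communication.
As far as we know, both problems are open.

We also leave some constants undetermined.
The two thresholds for stable coresets are located only within $[3,4]$ and $[2,9/4]$.
The best factor that an arbitrary algorithm can reach from polylogarithmically many inputs is located only within $[5/4,3/2]$.

\subsection{Technical overview}

By \eqref{eq:cayley}, an item on an $\ell$-cycle of $c^{-1}x$ contributes $1-1/\ell$ to the distance.
Counting fixed points therefore determines the distance up to factor $2$, and counting $2$-cycles as well determines it up to factor $3/2$.
The three regimes reflect how many samples it takes to estimate the number of cycles of length $1$, $2$ and $3$, for all centers at once.

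\paragraph{Upper bounds (Theorem~\ref{thm:upper}).}
The number of fixed points is linear in the permutation matrix of $c$.
As in \citet{CK26b}, its sampling error is controlled by the deviation of a single sample mean.
The number of $2$-cycles is quadratic in that matrix, and the quadratic form has bounded operator norm.
Its error is controlled by one additional sample mean, now of matrices, and this is the source of the $\log d$.

\paragraph{Logarithmic lower bound (Theorem~\ref{thm:log}).}
We construct $\Theta(\log d)$ \emph{independent} random permutations that always have a common center at distance $d/2$.
To close a cycle of $c^{-1}x$ through an item $u$, one must reach $x^{-1}(c(u))$ while evaluating $x$ only in the forward direction.
Each input contains a random permutation that cannot be inverted in this way.
Hence a center chosen without reading $x$ is at distance nearly $d$ from it.

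\paragraph{Super-polylogarithmic lower bound (Theorem~\ref{thm:main}).}
Here centers are codewords of a $3$-query locally decodable code, and inputs are its decoders.
A cycle of $c^{-1}x$ adds up three symbols of the codeword.
It closes after $3$ steps if the sum is the expected one, and after $3p$ steps otherwise, where $p$ is the characteristic of the field.
The $3$-query codes of \citet{Efr12} have $p=2$, which would give only $5/4$ in place of $3/2$.
We therefore build such codes in arbitrarily large characteristic.
For weak coresets, the misleading center must also be nearly optimal on the sample, among all $d!$ candidates.
We arrange this by passing to a random lift of the code.

\subsection{Related work}

Uniform sampling for Euclidean medians is analyzed by \citet{HJL23} and \citet{CKP26}.
\citet{CK26a} transfer stable coresets along embeddings of small distortion, and treat the breakpoint distance between genomes.
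\citet{CDN26} beat factor $2$ under the Hamming, footrule, Kendall-tau and Ulam metrics with candidates built from three or five inputs, in contrast with Theorem~\ref{thm:log}.
\citet{CGKT26} study locality-sensitive hashing for the Cayley similarity.

Several of our ingredients come from other areas.
\citet{VY11} encode parities as cycle lengths to prove streaming lower bounds for cycle counting and sorting by reversals, and our instances use the same device.
The code in Lemma~\ref{lem:code} follows the matching-vector approach of \citet{Yek08} and \citet{Efr12}, with vectors in the style of \citet{BBR94} and \citet{Gro00}.
Our part is the choice of field and of a three-term decoding identity; the earlier identities of this kind that we know are in characteristic $2$ \citep{Efr12,CFLWZ13}.
Matching vectors also underlie the retrieval protocols of \citet{DG16}.

\citet{BNR12} use locally decodable codes to embed $\ell_\infty^m$ into tensor products.
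\citet{BDG19} show that these codes correspond to distributions over smooth functions whose sample means fail to concentrate, and Theorem~\ref{thm:near} is in this spirit.
Likewise, Theorem~\ref{thm:upper}(ii) parallels the matrix proofs that $2$-query codes have exponential length \citep{KW04,BRW08}.

% ==================================================================
\section{Preliminaries}\label{sec:prelim}

Let $\supp(x)$ be the set of items moved by $x$, and let $\len(x):=\dist(x,\id)$. Then $|\supp(x)|\le2\len(x)$.
In the upper bounds we multiply all permutations on the left by the inverse of an optimal median, so that $\id$ is optimal.
We abbreviate $\OPT=\OPT(P)$ and assume $\OPT>0$, as otherwise $P$ is a single point.
For every center $c$, optimality and the triangle inequality give
\begin{equation}\label{eq:basic}
 \OPT\le\cost(c,P),\qquad \len(c)\le2\cost(c,P),\qquad|\supp(c)|\le4\cost(c,P).
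\end{equation}

For $H\subseteq[d]$, let $x_H$ be obtained by erasing the items outside $H$ from the cycle notation of $x$, so that they become fixed points.
Put $\Phi(x,c):=\len(x)+\len(c)-\dist(x,c)$.

\begin{claim}\label{cl:erase}
For all $x,c$ and $H$,
\[
 0\le\Phi(x,c)-\Phi(x_H,c_H)\le4\,|(\supp(x)\cap\supp(c))\setminus H|.
\]
In particular, if $\supp(x)\subseteq H$ then $\dist(x,c)\ge\dist(x,c_H)$.
\end{claim}
\begin{proof}
Erase the items $u\notin H$ one at a time from both permutations; supports only shrink in this process.
Erasing a moved item $u$ multiplies a permutation by a transposition containing $u$, and lowers $\len$ by one.
Suppose that exactly one of the two current permutations moves $u$.
After the erasure $u$ is a fixed point of $c^{-1}x$, so undoing the erasure merges two cycles.
Thus the distance also drops by one, and $\Phi$ is unchanged.
If both move $u$, then $\len(x)+\len(c)$ drops by $2$ and the distance changes by at most $2$, so $\Phi$ drops by an amount in $[0,4]$.
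When $\supp(x)\subseteq H$, we get $\dist(x,c)=\dist(x,c_H)+\len(c)-\len(c_H)$.
\end{proof}

We use the following form of the matrix Hoeffding inequality.

\begin{theorem}[{\citealp[Theorem~1.3]{Tro12}}]\label{thm:tropp}
If $Y_1,\dots,Y_s$ are independent symmetric $N\times N$ matrices with mean zero and operator norm at most $1$, then
$\Pr\bigl[\norm{\frac1s\sum_jY_j}_{\mathrm{op}}\ge\epsilon\bigr]\le2Ne^{-s\epsilon^2/8}$.
\end{theorem}

% ==================================================================
\section{Upper bounds}\label{sec:upper}

\subsection{A least-squares proxy}

For $\sigma=c^{-1}x$, define two proxies for the distance, each with a distortion $\rho$:
\[
 D(x,c):=\tfrac12|\supp(\sigma)|\quad(\rho=2),
 \qquad\text{or}\qquad
 D(x,c):=\tfrac12|\supp(\sigma)|+\tfrac16|\supp(\sigma^2)|\quad(\rho=\tfrac32).
\]
An item on an $\ell$-cycle of $\sigma$ contributes $1-1/\ell$ to the distance.
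It contributes $1/2$ to the first proxy if $\ell\ge2$, and it contributes $1/2$ or $2/3$ to the second if $\ell=2$ or $\ell\ge3$, respectively.
Hence in both cases
\begin{equation}\label{eq:sandwich}
 D\le\dist\le\rho D.
\end{equation}
Let $X$ and $C$ be the permutation matrices of $x$ and $c$. Unmarked norms are Euclidean (Frobenius).

\begin{claim}\label{cl:ls}
For each proxy and each $x$, there are a vector $a_x$ and a linear map $L_x$ of operator norm at most $1$ such that $D(x,c)=\norm{a_x-L_x(C-I)}^2$ for all $c$.
For the first proxy, $L_x$ does not depend on $x$.
\end{claim}
\begin{proof}
We have $\norm{X-C}^2=2|\supp(\sigma)|$.
The matrices $C^\top X$ and $X^\top C$ represent $\sigma$ and $\sigma^{-1}$, so $\norm{C^\top X-X^\top C}^2=2|\supp(\sigma^2)|$.
For the second proxy take
\[
 a_x=\Bigl(\frac{X-I}{2},\ \frac{X-X^\top}{\sqrt{12}}\Bigr),
 \qquad
 L_xB=\Bigl(\frac B2,\ \frac{X^\top B-B^\top X}{\sqrt{12}}\Bigr),
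\]
and note that $\norm{L_xB}^2\le(\frac14+\frac4{12})\norm B^2$.
For the first proxy, keep only the first components.
\end{proof}

A sample may overrepresent distant inputs, and \eqref{eq:sandwich} would then lose too much.
So we call $x$ \emph{far} if $\len(x)>\OPT/\epsilon$, and let $\bar P,\bar Q$ be the multisets obtained from $P,Q$ by replacing every far point with $\id$.
At most an $\epsilon$-fraction of $P$ is far.
Write $D(c,\bar P)$ for the average of $D(x,c)$ over $x\in\bar P$, and similarly for $\bar Q$.

\begin{lemma}\label{lem:event}
Let the sample size $s$ be as in Theorem~\ref{thm:upper}(i) for the first proxy, or as in Theorem~\ref{thm:upper}(ii) for the second.
With probability at least $1-\delta$,
\begin{enumerate}[label=\textup{(E\arabic*)},nosep]
\item\label{E1} at most a $2\epsilon$-fraction of $Q$ is far, and $\cost(\id,Q)\le6\OPT/\delta$;
\item\label{E2} $|\cost(\id,\bar Q)-\cost(\id,\bar P)|\le\epsilon\OPT$;
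\item\label{E3} $|D(c,\bar Q)-D(c,\bar P)|\le15\epsilon\cost(c,P)$ for every $c$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use six events, each failing with probability at most $\delta/6$.
The two in \ref{E1} follow from Chebyshev's and Markov's inequalities.
On $\bar P$, the functions $\len(x)$ and $D(x,\id)$ take values in $[0,\OPT/\epsilon]$ and have mean at most $\OPT$.
Their variances are thus at most $\OPT^2/\epsilon$, so each sample mean is within $\epsilon\OPT$ of its expectation except with probability $1/(s\epsilon^3)$.
This accounts for two more events, one of which is \ref{E2}.

Let $g_x=L_x^*a_x$, $M_x=L_x^*L_x$ and $B=C-I$. By Claim~\ref{cl:ls},
\[
 D(x,c)=D(x,\id)-2\ip{g_x}{B}+\ip{B}{M_xB}.
\]
Let $\Delta_g$ and $\Delta_M$ be the averages of $g_x$ and $M_x$ over $\bar Q$ minus those over $\bar P$.
Since $\norm{g_x}^2\le\norm{a_x}^2\le\len(x)$, independence gives $\E\norm{\Delta_g}^2\le\OPT/s$.
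The fifth event is $\norm{\Delta_g}^2\le\epsilon^2\OPT$, by Markov's inequality.
The sixth is $\norm{\Delta_M}_{\mathrm{op}}\le\epsilon$.
It is trivial for the first proxy, and for the second it follows from Theorem~\ref{thm:tropp} with $N=d^2$, because $0\preceq M_x\preceq I$.

By \eqref{eq:basic}, $\norm B^2=2|\supp(c)|\le8\cost(c,P)$. The error in \ref{E3} is therefore at most
\[
 \epsilon\OPT+2\epsilon\sqrt{\OPT}\norm B+\epsilon\norm B^2\le(1+2\sqrt8+8)\,\epsilon\cost(c,P).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Assume \ref{E1}--\ref{E3}.
For $R\in\{P,Q\}$, let $\theta_R:=\cost(\id,R)-\cost(\id,\bar R)\ge0$.
Replacing $x$ by $\id$ changes $\dist(x,c)-\len(x)$ by at most $2\len(c)\le4\cost(c,P)$. Hence, for every $c$,
\begin{equation}\label{eq:offset}
 |\cost(c,P)-\cost(c,\bar P)-\theta_P|\le4\epsilon\cost(c,P),
 \qquad
 |\cost(c,Q)-\cost(c,\bar Q)-\theta_Q|\le8\epsilon\cost(c,P).
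\end{equation}
By \eqref{eq:sandwich} and \ref{E3},
\begin{equation}\label{eq:transfer}
 \cost(c,\bar P)\le\rho\cost(c,\bar Q)+30\epsilon\cost(c,P),
 \qquad
 \cost(c,\bar Q)\le\rho\cost(c,\bar P)+30\epsilon\cost(c,P).
\end{equation}
Also, $\cost(c,Q)\le\len(c)+\cost(\id,Q)\le8\cost(c,P)/\delta$.

Suppose that $\cost(c_1,Q)\le(1+\delta\epsilon)\cost(c_2,Q)$.
The last bound and \eqref{eq:offset} give
\[
 \cost(c_1,\bar Q)\le\cost(c_2,\bar Q)+8\epsilon\cost(c_1,P)+16\epsilon\cost(c_2,P).
\]
Applying the first inequalities of \eqref{eq:offset} and \eqref{eq:transfer} to $c_1$, and using $\rho\le2$, we obtain
\[
 (1-50\epsilon)\cost(c_1,P)\le\theta_P+\rho\cost(c_2,\bar Q)+32\epsilon\cost(c_2,P).
\]
By \eqref{eq:transfer} and \eqref{eq:offset} for $c_2$, the right-hand side is at most $(\rho^2+O(\epsilon))\cost(c_2,P)$, which is the stable guarantee.
For the weak guarantee we may take $c_2=\id$, as $\OPT(Q)\le\cost(\id,Q)$.
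Then \ref{E2} bounds the right-hand side by $(\rho+O(\epsilon))\OPT$.
\end{proof}

% ==================================================================
\section{Lower bounds}\label{sec:lower}

Throughout this section, $\gamma>0$ is a constant that is small enough in terms of $\epsilon$.
The inputs are permutations of a set $U\subseteq[d]$ of size $n\le d/2$, extended by fixed points.
By Claim~\ref{cl:erase}, a lower bound on the cost of all centers needs to be proved only for permutations of $U$.
Cycles are counted within $U$.

\subsection{Hard ensembles}

\begin{definition}
A \emph{$q$-ensemble} is a sequence of independent random permutations $x_1,\dots,x_m$ of $U$ with the following property.
In every outcome the $x_i$ are distinct, and for every $S\subseteq[m]$ there is a permutation $c_S$ of $U$ such that the cycles of $c_S^{-1}x_i$ all have length $q$ if $i\in S$, and all have length at least $1/\gamma$ if $i\notin S$.
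\end{definition}

For $P=\{x_1,\dots,x_m\}$, the center $c_{[m]}$ shows that $\OPT(P)\le(1-1/q)n$.

\begin{lemma}\label{lem:ensemble}
Let $P$ be drawn from a $q$-ensemble, where $q\ge2$ and $m,n$ are large enough in terms of $\gamma$.
\begin{enumerate}[label=(\roman*),nosep]
\item In every outcome, a weighted stable coreset of size at most $\gamma m$ has factor at least $\frac{q+1}{q-1}-O(\gamma)$.
\item Suppose that $\E\dist(x_i,c)\ge\beta n$ for every $i$ and every fixed $c$.
Then an algorithm that reads at most $\gamma m$ inputs has approximation ratio at least $\frac{\beta q}{q-1}-O(\gamma)$, with probability at least $9/10$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $S$ index the points of the coreset $Q$, and let $c_2=c_{[m]\setminus S}$.
Let $c_1$ act as $c_S$ on $U$, and as a single cycle on $\lfloor(1/q-\gamma)n\rfloor+1$ items outside $U$.
For $i\in S$ we have $\dist(x_i,c_1)\le(1-\gamma)n\le\dist(x_i,c_2)$, so $\cost(c_1,Q)\le\cost(c_2,Q)$ for all nonnegative weights.
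However,
\[
 \cost(c_1,P)\ge(1-\gamma)^2n+(1/q-\gamma)n-1,
 \qquad
 \cost(c_2,P)\le(1-1/q+\gamma)n.
\]

(ii) Condition on the coins of the algorithm and on the inputs that it reads.
This fixes its output $c$, which we may replace by $c_U$, while the unread inputs remain independent with their original distributions.
Their contribution to $\cost(c,P)$ has mean at least $(\beta-\gamma)n$ and variance at most $n^2/m$.
By Chebyshev's inequality, it is at least $(\beta-2\gamma)n$ with probability at least $1-1/(\gamma^2m)$.
\end{proof}

By averaging, the conclusion of (ii) also holds for some fixed input.

\subsection{Proof of Theorem~\ref{thm:log}}

\begin{proof}
Let $k=\lceil1/\gamma\rceil$ and $N=k^2+k+1$, which is odd.
Take $U=\{0,1\}\times\ZZ_N^m\times[N]^m$, with the largest $m$ for which $n=2N^{2m}\le d/2$. Thus $m=\Omega_\gamma(\log d)$.
Let $z_1,\dots,z_m$ be independent, uniformly random $N$-cycles on $[N]$, where $z_i$ acts on $[N]^m$ through the $i$-th coordinate.
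With $e_i$ the $i$-th unit vector, define
\[
 x_i(b,v,t):=\bigl(1-b,\ v+(-1)^be_i,\ z_it\bigr).
\]
Given $S$, put $y_j=z_j$ for $j\in S$ and $y_j=z_j^2$ otherwise, write $y^v=\prod_jy_j^{v_j}$, and define
\[
 c_S^{-1}(b,v,t):=\bigl(b,\ v,\ y^{2(-1)^bv}\,t\bigr).
\]
All the $y_j$ and $z_j$ commute, so $(c_S^{-1}x_i)^2(0,v,t)=(0,v,z_i^2y_i^{-2}t)$.
Every cycle alternates between $b=0$ and $b=1$.
Its length is therefore $2$ if $i\in S$ and $2N$ otherwise, and we have a $2$-ensemble.

Now fix $i$, a permutation $c$ and an item $u$, and follow the orbit of $u$ under $c^{-1}x_i$.
Each step evaluates $z_i$ once.
The orbit returns to $u$ only when $x_i$ outputs $c(u)$, and for this an evaluation of $z_i$ must return one particular value, determined by $c(u)$.
After $j<k$ distinct evaluations, the revealed arcs split $[N]$ into $N-j$ paths.
A new evaluation is made at the end of one path, and returns the start of a uniformly random other path.
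So the orbit closes within $k$ steps with probability at most $k/(N-k)\le\gamma$.
There are at most $\gamma n$ cycles longer than $k$, and hence $\E\dist(x_i,c)\ge(1-2\gamma)n$.
Both items now follow from Lemma~\ref{lem:ensemble} with $q=2$.
\end{proof}

\subsection{Three-query codes in large characteristic}

For a function $F$ into a field and a set $T$, write $F(T)=\sum_{w\in T}F(w)$.

\begin{lemma}\label{lem:code}
There is a finite field $\FF$, depending only on $\gamma$ and of characteristic $p\ge1/\gamma$, with the following property.
For every integer $h\ge2$ there are $m\ge h^h$ and
\begin{itemize}[nosep]
\item a set $W=W_0\sqcup W_1\sqcup W_2$ with $\log\log|W|=O_\gamma(\sqrt h\log h)$,
\item partitions $\mathcal T_1,\dots,\mathcal T_m$ of $W$ into triples that have one element in each $W_k$, and
\item functions $F_1,\dots,F_m:W\to\FF$,
\end{itemize}
such that for every $T\in\mathcal T_i$, we have $F_j(T)\ne0$ if and only if $j=i$.
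\end{lemma}
\begin{proof}
\emph{The field.}
Fix a prime $r>\max\{5,1/\gamma\}^2$.
In the Gaussian integers $\ZZ[\iota]$, where $\iota^2=-1$, let $\omega=-1-\iota$ and $R=1+\omega+\dots+\omega^{r-1}$.
Since $|R|\ge(2^{r/2}-1)/\sqrt5>1$, some Gaussian prime divides $R$.
Let $\FF$ be its residue field, which has order $p$ or $p^2$ for a prime $p$. In $\FF$,
\[
 1+\iota+\omega=0,\qquad\iota^4=1,\qquad\omega^r=1.
\]
If $\omega=1$ in $\FF$, then both $r=R$ and $5=(2+\iota)(2-\iota)$ vanish, which is impossible.
So $\omega$ has order $r$, and therefore $p^2>r$.

\emph{The vectors.}
Let $A_1,\dots,A_m$ be the $h$-element subsets of $[h^2]$, so that $m\ge h^h$, and let $\Delta_{ij}=h-|A_i\cap A_j|$.
Let $q_1$ and $q_2$ be the least powers of $2$ and of $r$ that exceed $\sqrt h$, and put
\[
 \alpha_{ij}=\binom{\Delta_{ij}+q_1-1}{q_1-1}^{2},
 \qquad
 \beta_{ij}=\binom{\Delta_{ij}+q_2-1}{q_2-1}.
\]
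By Lucas's theorem, $\alpha_{ij}\bmod4$ is the indicator of $q_1\mid\Delta_{ij}$, and $\beta_{ij}\bmod r$ is the indicator of $q_2\mid\Delta_{ij}$.
As $q_1q_2>h$, both indicators equal $1$ exactly when $i=j$.

Both $\alpha_{ij}$ and $\beta_{ij}$ are integer-valued polynomials in $|A_i\cap A_j|$ of degree at most $r\sqrt h$.
They are thus integer combinations of the numbers $\binom{|A_i\cap A_j|}{t}$ for $t\le r\sqrt h$, which count the $t$-sets contained in both $A_i$ and $A_j$.
Hence $\alpha_{ij}=\ip{a_i}{b_j}$ and $\beta_{ij}=\ip{a_i'}{b_j}$ for integer vectors $a_i,a_i',b_j$ indexed by the subsets of $[h^2]$ of size at most $r\sqrt h$.
Their dimension is $\ell\le(h^2+1)^{r\sqrt h}$.

\emph{The code.}
Let $G=\ZZ_4^\ell\times\ZZ_r^\ell$, with characters $\chi_j(v,v')=\iota^{\ip{v}{b_j}}\omega^{\ip{v'}{b_j}}$.
Let $W_0,W_1,W_2$ be copies of $G$, and let $F_j$ equal $\chi_j$, $\iota\chi_j$ and $\omega\chi_j$ on them, respectively.
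The partition $\mathcal T_i$ consists of the triples
\[
 T=\bigl(g+(a_i,a_i'),\ g-(a_i,0),\ g-(0,a_i')\bigr)\in W_0\times W_1\times W_2,\qquad g\in G.
\]
If $\alpha,\beta\in\{0,1\}$ are the two indicators for the pair $(i,j)$, then
\[
 F_j(T)=\chi_j(g)\,\bigl(\iota^{\alpha}\omega^{\beta}+\iota^{1-\alpha}+\omega^{1-\beta}\bigr).
\]
Unless $\alpha=\beta=1$, the three terms are $1,\iota,\omega$ in some order, and their sum is $0$.
If $\alpha=\beta=1$, the sum is $\iota\omega+2=3-\iota$.
This is nonzero because $(3-\iota)(3+\iota)=10$ and $p>5$.
\end{proof}

The functions $F_j$ are linearly independent, so $m\le|W|$.

\subsection{A random lift}

Take the objects of Lemma~\ref{lem:code}, set $N=|W|$, and let $U=W\times[N]\times\FF$. Thus $n=N^2|\FF|$.
For $k\in\ZZ_3$, \emph{layer} $k$ is the set $W_k\times[N]\times\FF$. A \emph{block} is a set $\{(w,t)\}\times\FF$.

For each $i$ independently, draw uniform $z_{i,0},z_{i,1},z_{i,2}\in\FF$.
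For each triple $T=(w_0,w_1,w_2)\in\mathcal T_i$, draw permutations $g_{T,0},g_{T,1},g_{T,2}$ of $[N]$ uniformly, subject to $g_{T,2}\,g_{T,1}\,g_{T,0}=\id$.
As in the randomization of \citet{Kil88}, any two of the three are independent and uniform. Define
\[
 x_i(w_k,t,a):=\bigl(w_{k+1},\ g_{T,k}(t),\ a+z_{i,k}F_i(T)\bigr).
\]

\begin{claim}\label{cl:three}
These permutations form a $3$-ensemble.
\end{claim}
\begin{proof}
They are distinct because the partitions $\mathcal T_i$ are.
Let $z_j=z_{j,0}+z_{j,1}+z_{j,2}$, and put $y_j=z_j$ for $j\in S$ and $y_j=z_j+1$ otherwise.
Define $c_S(w,t,a)=(w,t,a+\sum_jy_jF_j(w))$.
For $w\in T\in\mathcal T_i$, Lemma~\ref{lem:code} gives
\[
 (c_S^{-1}x_i)^3(w,t,a)=\bigl(w,\ t,\ a+(z_i-y_i)F_i(T)\bigr).
\]
Each step advances the layer by one, so all cycles have length $3$ if $i\in S$, and length $3p$ otherwise.
\end{proof}

The next two lemmas assume that $h$ is large enough in terms of $\gamma$.
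The first concerns a center that is chosen without reading $x_i$.

\begin{lemma}\label{lem:fresh}
For every $i$ and every fixed $c$, we have $\E\dist(x_i,c)\ge(5/6-4\gamma)n$.
\end{lemma}
\begin{proof}
A cycle of $c^{-1}x_i$ of length at most $5$ meets some layer in at most one item. Fix a layer $k$.

First consider the cycles that miss layer $k$.
Follow the orbit of an item $u$ for five steps, and stop if it enters layer $k$.
Each step evaluates one of the permutations $g_{T,k'}$ with $k'\ne k$, and these are independent and uniform.
For the orbit to close, some evaluation must return the $[N]$-coordinate of $c(u)$.
This has probability at most $5/(N-4)$.

Next consider a cycle that meets layer $k$ exactly once, and charge it to the item $u$ that follows this visit.
For a fixed $u$, the first item $u'$ of its orbit in layer $k$ (possibly $u$ itself) does not depend on $z_{i,k}$.
Since $F_i(T)\ne0$, at most one value of $z_{i,k}$ gives $x_i(u')=c(u)$.
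So $u$ is charged with probability at most $1/|\FF|\le\gamma$.

Summing over $u$ and $k$, the expected number of cycles of length at most $5$ is at most $3n(5/(N-4)+\gamma)\le4\gamma n$.
There are at most $n/6$ longer cycles.
\end{proof}

The second lemma allows the center to depend on all the inputs.

\begin{lemma}\label{lem:union}
There are a constant $s_0=s_0(\gamma)$ and an outcome of $x_1,\dots,x_m$ in which every center $c$ satisfies $\dist(x_i,c)\ge(2/3-\gamma)n$ for all but at most $s_0$ indices $i$.
\end{lemma}
\begin{proof}
Fix $c$ and $i$, and suppose that $\dist(x_i,c)<(2/3-\gamma)n$.
Then $c^{-1}x_i$ has more than $\gamma n$ cycles of length at most $2$, and for some $k$, more than $\gamma n/3$ of them miss layer $k$.
Each shares a block with at most $2|\FF|$ cycles, itself included.
So we can select $K=\lceil\gamma n/(6|\FF|)\rceil$ of them, no two of which meet a common block.

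We bound the probability of this by a union bound.
Such a cycle is a pair $(u,u')$, with $u=u'$ allowed, for which $x_i(u)=c(u')$ and $x_i(u')=c(u)$.
There are at most $2^n$ choices for the set of first items $u$.
Given $u$, there are $|\FF|$ choices of $u'$ in the same block, and each prescribes one value of a permutation $g_{T,k'}$.
There are at most $N|\FF|$ feasible choices in other blocks, since $u$ determines the $W$-coordinate of $c(u')$, and each prescribes two values.

Different blocks correspond to different evaluations, and the permutations with $k'\ne k$ are independent and uniform.
Since $(N-j)!/N!\le(e/N)^j$, any $j$ prescribed values occur with probability at most $(e/N)^j$. Therefore
\[
 \Pr\bigl[\dist(x_i,c)<(2/3-\gamma)n\bigr]
 \le3\cdot2^n\Bigl(|\FF|\cdot\frac eN+N|\FF|\cdot\frac{e^2}{N^2}\Bigr)^K
 \le n^{-\kappa n}
\]
for a constant $\kappa=\kappa(\gamma)>0$, where we used that $N=\sqrt{n/|\FF|}$ is large.
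Let $s_0=\lceil2/\kappa\rceil$.
The inputs are independent and $m\le n$, so the probability that some $c$ has $s_0$ exceptional indices is at most $n!\cdot n^{s_0}\cdot n^{-2n}<1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Take $h=\lfloor(a'\log\log d/\log\log\log d)^2\rfloor$ for a small constant $a'=a'(\gamma)$.
Then $\log\log n=O_\gamma(\sqrt h\log h)$ is at most $\frac12\log\log d$, so $n\le d/2$. Moreover,
\[
 \log m\ge h\log h=\Omega_\gamma\Bigl(\frac{(\log\log d)^2}{\log\log\log d}\Bigr).
\]
Choose $a$ so that $s\le\sqrt m/10\le\gamma m$.
Items (ii) and (iii) follow from Claim~\ref{cl:three} and Lemmas~\ref{lem:ensemble} and~\ref{lem:fresh}, with $q=3$.

For item (i), the case $s<s_0/\gamma$ follows from Theorem~\ref{thm:log}(i), because this bound is a constant.
Otherwise, let $P$ be the outcome given by Lemma~\ref{lem:union}.
With probability at least $0.99$, the sample $Q$ consists of $s$ distinct inputs; let $S$ be their indices. Then
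\[
 \OPT(Q)\ge(1-\gamma)(2/3-\gamma)n
 \qquad\text{and}\qquad
 \cost(c_S,Q)=2n/3,
\]
so $\cost(c_S,Q)\le(1+\epsilon)\OPT(Q)$.
On the other hand, $\OPT(P)\le2n/3$ and $\cost(c_S,P)\ge(1-\gamma)^2n>(\frac32-\epsilon)\OPT(P)$.
\end{proof}

This ensemble cannot improve the constant $5/4$ in item (iii).
If $c$ negates the $\FF$-coordinate in layer $0$ and fixes everything else, then $(c^{-1}x_i)^6=\id$ for every $i$, so $\cost(c,P)\le5n/6$.

\begin{thebibliography}{99}
\small

\bibitem[Barrington et~al.(1994)]{BBR94}
D.~A.~M. Barrington, R.~Beigel, and S.~Rudich.
Representing Boolean functions as polynomials modulo composite numbers.
\emph{Computational Complexity}, 4, 1994.

\bibitem[Bartlett and Long(1998)]{BL98}
P.~L. Bartlett and P.~M. Long.
Prediction, learning, uniform convergence, and scale-sensitive dimensions.
\emph{J. Comput. Syst. Sci.}, 56(2), 1998.

\bibitem[Ben-Aroya et~al.(2008)]{BRW08}
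A.~Ben-Aroya, O.~Regev, and R.~de~Wolf.
A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs.
In \emph{FOCS}, 2008.

\bibitem[Bri\"et et~al.(2012)]{BNR12}
J.~Bri\"et, A.~Naor, and O.~Regev.
Locally decodable codes and the failure of cotype for projective tensor products.
\emph{Electron. Res. Announc. Math. Sci.}, 19, 2012.

\bibitem[Bri\"et et~al.(2019)]{BDG19}
J.~Bri\"et, Z.~Dvir, and S.~Gopi.
Outlaw distributions and locally decodable codes.
\emph{Theory of Computing}, 15, 2019.

\bibitem[Carmel and Krauthgamer(2026a)]{CK26a}
A.~Carmel and R.~Krauthgamer.
Stable coresets: Unleashing the power of uniform sampling.
In \emph{ICLR}, 2026. arXiv:2509.22189.

\bibitem[Carmel and Krauthgamer(2026b)]{CK26b}
A.~Carmel and R.~Krauthgamer.
Coresets for $k$-means: When does uniform sampling suffice?
arXiv:2610.31491, 2026.

\bibitem[Carmel et~al.(2026a)]{CDN26}
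A.~Carmel, D.~Das, and T.-L. Nguyen.
A scalable and unified framework to weighted rank aggregation.
arXiv:2605.09653, 2026.

\bibitem[Carmel et~al.(2026b)]{CKP26}
A.~Carmel, R.~Krauthgamer, and N.~Petruschka.
Optimal stable coresets for geometric median via uniform sampling.
arXiv:2606.30348, 2026.

\bibitem[Chee et~al.(2013)]{CFLWZ13}
Y.~M. Chee, T.~Feng, S.~Ling, H.~Wang, and L.~F. Zhang.
Query-efficient locally decodable codes of subexponential length.
\emph{Computational Complexity}, 22, 2013.

\bibitem[Chierichetti et~al.(2026)]{CGKT26}
F.~Chierichetti, M.~Giacchini, R.~Kumar, and E.~Tani.
On the LSH distortion of Ulam and Cayley similarities.
arXiv:2605.11921, 2026.

\bibitem[Diaconis(1988)]{Dia88}
P.~Diaconis.
\emph{Group Representations in Probability and Statistics}.
Institute of Mathematical Statistics, 1988.

\bibitem[Dvir and Gopi(2016)]{DG16}
Z.~Dvir and S.~Gopi.
2-server PIR with subpolynomial communication.
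\emph{J. ACM}, 63(4), 2016.

\bibitem[Efremenko(2012)]{Efr12}
K.~Efremenko.
3-query locally decodable codes of subexponential length.
\emph{SIAM J. Comput.}, 41(6), 2012.

\bibitem[Grolmusz(2000)]{Gro00}
V.~Grolmusz.
Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs.
\emph{Combinatorica}, 20(1), 2000.

\bibitem[Huang et~al.(2023)]{HJL23}
L.~Huang, S.~H.-C. Jiang, and J.~Lou.
The power of uniform sampling for $k$-median.
In \emph{ICML}, 2023.

\bibitem[Indyk(1999)]{Ind99}
P.~Indyk.
Sublinear time algorithms for metric space problems.
In \emph{STOC}, 1999.

\bibitem[Katz and Trevisan(2000)]{KT00}
J.~Katz and L.~Trevisan.
On the efficiency of local decoding procedures for error-correcting codes.
In \emph{STOC}, 2000.

\bibitem[Kerenidis and de~Wolf(2004)]{KW04}
I.~Kerenidis and R.~de~Wolf.
Exponential lower bound for 2-query locally decodable codes via a quantum argument.
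\emph{J. Comput. Syst. Sci.}, 69(3), 2004.

\bibitem[Kilian(1988)]{Kil88}
J.~Kilian.
Founding cryptography on oblivious transfer.
In \emph{STOC}, 1988.

\bibitem[Tropp(2012)]{Tro12}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.}, 12(4), 2012.

\bibitem[Verbin and Yu(2011)]{VY11}
E.~Verbin and W.~Yu.
The streaming complexity of cycle counting, sorting by reversals, and other problems.
In \emph{SODA}, 2011.

\bibitem[Yancopoulos et~al.(2005)]{YAF05}
S.~Yancopoulos, O.~Attie, and R.~Friedberg.
Efficient sorting of genomic permutations by translocation, inversion and block interchange.
\emph{Bioinformatics}, 21(16), 2005.

\bibitem[Yekhanin(2008)]{Yek08}
S.~Yekhanin.
Towards 3-query locally decodable codes of subexponential length.
\emph{J. ACM}, 55(1), 2008.

\end{thebibliography}

\appendix

% ==================================================================
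\section{Proof of Theorem~\ref{thm:near}}\label{app:near}

We use two known results. The first holds in every metric space.

\begin{theorem}[{\citealp[Theorem~3.1]{CK26a}}]\label{thm:rcda}
Let $\mu$ be an optimal median of $P$, let $\eta\in(0,1/5)$, and let $\lambda\ge1$.
Suppose that $\cost(\mu,Q)\le\lambda\cost(\mu,P)$, and that for every $c$,
\[
 \bigl|[\cost(c,P)-\cost(\mu,P)]-[\cost(c,Q)-\cost(\mu,Q)]\bigr|\le\eta\cost(c,P).
\]
Then $Q$ is a stable coreset with slack $\eta/\lambda$ and factor $1+4\eta$.
\end{theorem}

A class $\mathcal F$ of $[0,1]$-valued functions \emph{$\gamma$-shatters} $x_1,\dots,x_m$ if there are thresholds $t_i$ with the following property.
For every $z\in\{0,1\}^m$, some $f\in\mathcal F$ has $f(x_i)\ge t_i+\gamma$ whenever $z_i=1$, and $f(x_i)\le t_i-\gamma$ whenever $z_i=0$.

\begin{theorem}[\citealp{BL98}]\label{thm:fat}
There is an absolute constant $a_0>0$ such that the following holds for $\eta\in(0,1/2)$.
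If $\mathcal F$ does not $(a_0\eta)$-shatter more than $m$ points, then $O(\eta^{-2}(m\log^2(1/\eta)+1))$ independent samples estimate the means of all $f\in\mathcal F$ within $\eta$, with probability at least $0.95$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:near}(i)]
Let $\pi_P(u)$ and $\pi_Q(u)$ be the fractions of $P$ and of $Q$ that move the item $u$, and let $H=\{u:\pi_P(u)\ge\epsilon\}$.
Since $\sum_u\pi_P(u)\le2\OPT$, we have $n:=|H|\le2\OPT/\epsilon$ and $\E\norm{\pi_Q-\pi_P}^2\le2\OPT/s$.
Let $\gamma=a_0\epsilon^2$.
Let $m$ be the largest number of permutations of $H$ that are $\gamma$-shattered by the functions $\dist(\cdot,c)/n$, where $c$ ranges over the permutations of $H$ (and $m=0$ if $H$ is empty).

\emph{A sample of size $\poly(1/\epsilon)(m+1)$ suffices.}
By Theorem~\ref{thm:fat} and Markov's inequality, with probability at least $4/5$,
\begin{itemize}[nosep]
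\item for every $c$, the averages of $\dist(x_H,c_H)$ over $P$ and $Q$ differ by at most $\epsilon^2n\le2\epsilon\OPT$;
\item $\norm{\pi_Q-\pi_P}^2\le\epsilon^2\OPT$ and $\cost(\id,Q)\le28\OPT$.
\end{itemize}
The error in Theorem~\ref{thm:rcda} is the difference between the averages of $\Phi(x,c)$ over $P$ and over $Q$.
The part $\Phi(x_H,c_H)$ contributes at most $4\epsilon\OPT$, by the first event applied to $c$ and to $\id$.
By Claim~\ref{cl:erase} the remainder is nonnegative.
By Cauchy--Schwarz and \eqref{eq:basic}, its average over $R\in\{P,Q\}$ is at most
\[
 4\sum_{u\in\supp(c)\setminus H}\pi_R(u)
 \le4\epsilon|\supp(c)|+4\epsilon\sqrt{\OPT\cdot|\supp(c)|}
 \le24\epsilon\cost(c,P).
\]
So Theorem~\ref{thm:rcda} applies with $\eta=28\epsilon$ and $\lambda=28$.

It remains to bound $m$.
Let $x_1,\dots,x_m$ be shattered by the centers $c_z$, $z\in\{0,1\}^m$, and let $k=\lceil2/\gamma\rceil$.
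A permutation of $H$ has fewer than $\gamma n/2$ cycles longer than $k$.
To recover $z_i$, it is thus enough to estimate within $\gamma n/2$ the number $Z$ of cycles of $c_z^{-1}x_i$ that have length at most $k$.

\emph{The bound by private information retrieval.}
A server that holds $z$ answers a query $v\in H$ with $c_z^{-1}(v)$.
The user picks a uniform $u\in H$ and follows its orbit under $c_z^{-1}x_i$ for exactly $k$ steps, using a new server for each step.
Every query is the image of $u$ under a fixed permutation, so it is uniform, whatever $i$ is.
The user records $1/\ell$ if the orbit has length $\ell\le k$, and $0$ otherwise.
This has expectation $Z/n$, so $O(\gamma^{-2})$ independent repetitions with new servers recover $z_i$ with probability at least $2/3$.
Hence $m\le\PIR(O(\epsilon^{-6}),\lceil\log_2d\rceil)$.

\emph{The sublinear bound.}
We follow the sampling argument of \citet{KT00}.
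Form a set $A\subseteq H$ by including each item independently with probability $\tau=n^{-1/(2k)}$, and reveal $c_z^{-1}$ on $A$.
An $\ell$-cycle of $c_z^{-1}x_i$ is fully visible with probability $\tau^\ell$, independently of the other cycles.
Summing $\tau^{-\ell}$ over the visible cycles of length $\ell\le k$ gives an unbiased estimate of $Z$, with variance at most $n\tau^{-k}=n^{3/2}$.
If $n$ exceeds a constant depending on $\gamma$, this recovers each $z_i$ with probability at least $2/3$.
For uniform $z$, Fano's inequality then shows that the revealed values carry $\Omega(m)$ bits of information about $z$, given $A$.
Their entropy given $A$ is at most $\tau n\log_2n$, so $m=O(d^{1-1/(2k)}\log d)$.
For smaller $n$, we have $m\le\log_2n!=O_\epsilon(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:near}(ii)]
Take the items to be $[L]\times\{0,1\}\times\FF_2$, and let $c_z(w,b,a)=(w,b,a+C(z)_w)$.
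If $w$ belongs to one of the sets for $i$, let $x_i(w,b,a)=(w',b,a)$, where $w'$ follows $w$ in a fixed cyclic order of that set.
Otherwise let $x_i(w,b,a)=(w,1-b,a)$. Take $P=\{x_1,\dots,x_m\}$.

Each cycle of $x_i$ on the pairs $(w,b)$ gives two cycles of $c_z^{-1}x_i$ if $C(z)$ sums to $0$ along it, and one cycle otherwise.
This sum is $z_i$ along the two copies of each set, and $0$ along all the other cycles.
So $\dist(x_i,c_z)-\dist(x_i,c_0)$ is $0$ if $z_i=0$, and at least $8\epsilon L$ if $z_i=1$.
Given $Q$ with at most $m/2$ points, let $z$ indicate the inputs outside $Q$.
Then $c_z$ and $c_0$ have equal cost on $Q$, whereas $\cost(c_z,P)\ge\cost(c_0,P)+4\epsilon L>(1+\epsilon)\cost(c_0,P)$.
\end{proof}

% ==================================================================
\section{Application to genome medians}\label{app:dcj}

A genome with $d$ genes on circular chromosomes is a perfect matching on the $2d$ gene ends.
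The DCJ distance between two genomes is $d$ minus the number of cycles in the union of their matchings, where a shared edge counts as a cycle \citep{YAF05}.

\begin{corollary}
Theorems~\ref{thm:upper}, \ref{thm:log}(ii) and \ref{thm:main}(ii) also hold for the DCJ median of genomes with $d$ genes.
\end{corollary}
\begin{proof}
View a matching as an involution in $S_{2d}$.
Each cycle in the union of two matchings splits into two cycles of their product, so their Cayley distance is twice their DCJ distance.
The proof of Theorem~\ref{thm:upper} uses the optimality of the median only through \eqref{eq:basic}, and only for the centers under comparison.
It therefore applies when the median and all centers are restricted to matchings.

Conversely, map $x\in S_d$ to the matching that joins the head of gene $u$ to the tail of gene $x(u)$, for every $u$.
This embeds the Cayley metric isometrically into DCJ, so a pair of centers that violates \eqref{eq:stable} still does so after the embedding.
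\end{proof}

\end{document}
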